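# Robust Optimization of Elliptic PDEs with Lipschitz Random Coefficients at Vanishing Regularization: An Optimal Method and the Exact Limit of Multilevel Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Monte Carlo (MLMC) methods can solve a robust control problem up to a gradient tolerance $\tau$ at a multiple of the cost of one gradient evaluation. The multiple depends on the regularization parameter $\alpha$, which is often far smaller than $\tau$. We determine whether this dependence can be removed. The setting is unconstrained distributed control of a diffusion equation on the unit cube in dimension $d\in\{2,3\}$, with a bounded target and $0\le\alpha\le1$. The coefficient is uniformly elliptic and Lipschitz, and its law is accessible only through independent realizations. The best method based on a fixed hierarchy of discretizations has worst case cost of exact order $\tau^{-2}(\alpha+\tau^2)^{-d/4}$. In contrast, a method that reads each realization at a few random points has cost $O(\tau^{-2})$ uniformly in $\alpha$, which is optimal. If Lipschitz continuity is weakened to any smaller Hölder exponent, no method using point values has this property. The lower bounds hold for every nonzero target and every positive weight on the variance of the state.

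**Key words.** Robust optimization, random PDEs, multilevel Monte Carlo, regularization, complexity, lower bounds

**AMS subject classifications.** 35Q93, 65C05, 65K10, 65Y20

## 1. Introduction

A robust control steers the state of a PDE with random coefficients towards a target in the mean square sense. Van Barel and Vandewalle [1] compute such a control from MLMC estimates of the gradient. Assuming linear convergence of the optimizer, they show that a gradient norm $\tau$ is reached at a cost proportional to that of one gradient evaluation with root mean square error $\tau$ [1, Theorem 7.1]. In the most favorable regime this cost is $O(\tau^{-2})$.

Martin, Nobile and Tsilifis [2] proved this rate for a multilevel stochastic gradient method and Lipschitz coefficients. Later work covers multigrid optimization [3], other quadrature rules [4, 5] and the entropic risk measure [6].

These complexity statements keep the regularization parameter $\alpha>0$ fixed while $\tau\to0$. The experiments in [1] lie in a different regime, with $\alpha\in\{10^{-6},10^{-5}\}$ and $\tau\approx10^{-4}$. Small $\alpha$ has been studied for preconditioners of sampled problems [7] and for sample average approximations [8], including $\alpha=0$ with bounded controls [9]. Those works do not give the cost of reaching the tolerance when the controls may grow as $\alpha\to0$.

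We find this cost for the diffusion equation of [1] on the unit cube, with $d\in\{2,3\}$, a bounded target, and an unconstrained control acting on the whole domain. The coefficient has an unknown law on a set of uniformly elliptic, uniformly Lipschitz functions. For this class, MLMC evaluates the gradient at a control of norm at most one at cost $O(\tau^{-2})$. We prove three statements, uniformly in $0\le\alpha\le1$.

1. The optimization problem can be solved with $O(\tau^{-2})$ point values and operations (Theorem 5.2). This order is optimal (Proposition 6.2).
2. The best multilevel method has cost of exact order $\tau^{-2}(\alpha+\tau^2)^{-d/4}$ (Theorems 5.2 and 6.5). For $\alpha\le\tau^2$ this is $\tau^{-3}$ in 2D and $\tau^{-7/2}$ in 3D. The lower bound covers every fixed, geometrically growing hierarchy of continuous discretizations, linear or nonlinear, combined with any optimizer.
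3. The first statement fails for every Hölder exponent below one (Theorem 6.6).

Optimization at the cost of one gradient evaluation is therefore possible even without regularization. Multilevel methods miss this cost by a power of $\tau$, in the very regime where they have the canonical rate for simulation.

The reason is a resonance. A nearly optimal control may oscillate with frequency $\alpha^{-1/4}$ and amplitude $\alpha^{-1/2}$. A ripple of height $\alpha^{1/4}$ in the coefficient then changes the state by an amount of order one. Every coarse discretization is blind to some such ripple, whereas a difference quotient at a random point detects it on average.

The lower bounds require a nonzero target and a positive weight on the variance, which the robust functional always has. They are worst case statements over the law. They do not concern a particular lognormal field, or methods that exploit a known parametrization of the law.

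Several tools are borrowed. The combination of a coarse solve with a randomized Neumann series follows the approach of Heinrich and Mathé [10] to integral equations. See [11, 12] for other randomized methods for elliptic problems. We also use length-squared sampling [13] and the growing sample sizes of [1]. The lower bounds use bump functions [14], two-point testing [15], and the Borsuk–Ulam theorem in the manner of [16].

The paper is organized as follows. Section 2 defines the problem and the cost of a method. Section 3 rewrites the optimality conditions in a variable in which they are well conditioned. Section 4 constructs two gradient estimators, and Section 5 analyzes the optimization algorithm. Section 6 contains the lower bounds, and Section 7 concludes.

## 2. Cost functional and model problem

### 2.1. The control problem

Let $D=(0,1)^d$ with $d\in\{2,3\}$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and $|x|$ for the maximum norm of a point. Fix $M>1$. For $0<\nu\le1$ let
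$$\mathcal K_\nu=\{k:\ M^{-1}\le k\le M,\ \ |k(x)-k(x')|\le M|x-x'|^\nu\}.$$
The coefficient $k$ is a random element of $\mathcal K_\nu$. Until Section 6 we take $\nu=1$.

For a deterministic control $u\in L^2(D)$, the state $y=S_ku$ solves
$$-\nabla\cdot(k\nabla y)=u\ \text{ in }D,\qquad y=0\ \text{ on }\partial D.$$
With $\mathbb S[y]$ the pointwise standard deviation, the reduced cost functional is
$$J(u)=\|\mathbb E[y]-y_D\|^2+\gamma'\|\mathbb S[y]\|^2+\alpha\|u\|^2,$$
where $|y_D|\le1$, $\gamma'\ge0$ and $0\le\alpha\le1$. By [1, Theorem 2.1], the choice $\gamma'=1+\gamma$ gives the robust functional $\mathbb E\|y-y_D\|^2+\gamma\|\mathbb S[y]\|^2+\alpha\|u\|^2$. Since $S_k$ is self-adjoint,
$$\tfrac12\nabla J(u)=\alpha u+\mathbb E\big[S_k\big(\gamma'y+(1-\gamma')\mathbb E[y]-y_D\big)\big].\tag{2.1}$$

### 2.2. The cost of a method

A method knows $\tau\in(0,\frac12]$, $\alpha$, $\gamma'$, $M$, $\nu$ and $y_D$. It learns about the law of $k$ only by querying independent realizations $k_1,k_2,\dots$. It may be randomized and adaptive, and it may revisit realizations.

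The method *solves the problem on* $\mathcal K_\nu$ if its output $\hat u$ satisfies
$$\mathbb E\|\nabla J(\hat u)\|^2\le\tau^2$$
for every law on $\mathcal K_\nu$. Its cost is the supremum of its expected cost over these laws. We consider two kinds of queries.

**Multilevel methods.** Such a method fixes deterministic maps $\Lambda_\ell:\mathcal K_1\to\mathbb R^{N_\ell}$, $\ell=0,1,\dots$, which are continuous in the Lipschitz norm and satisfy $N_{\ell+1}\ge2N_\ell\ge2$. The maps may depend on everything except the law. A query returns $\Lambda_\ell(k_i)$ and costs $N_\ell$. All further computation is free.

For example, $\Lambda_\ell$ may list grid values, cell averages, harmonic averages, expansion coefficients of $\log k$, or the entries of a stiffness matrix. The Monte Carlo algorithms of [1, 2, 3] access the coefficient in this way. Let $\mathcal C_{\rm ML}(\tau,\alpha)$ be the infimum of the costs of multilevel methods that solve the problem on $\mathcal K_1$.

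**Pointwise methods.** Here a query returns one value $k_i(x)$. We charge one unit for each query, each value of $y_D$, each uniform random number and each elementary operation on real numbers. The first and second derivatives of one fixed special function, the periodic Green function of the Laplacian, also have unit cost. Let $\mathcal C_\nu(\tau,\alpha)$ be the infimum of the costs of pointwise methods that solve the problem on $\mathcal K_\nu$. Our lower bounds count only the queries.

The constants in $\lesssim$ and $\eqsim$ depend on $d$, $M$ and $\gamma'$. In Section 6 and the appendix they may also depend on $\nu$ and $y_D$. They never depend on $\tau$, $\alpha$ or the law.

## 3. Optimality conditions

### 3.1. Periodic extension

Let $\mathbb T=(\mathbb R/2\mathbb Z)^d$, with normalized measure. We extend coefficients evenly in each variable, and controls, states and targets oddly. This identifies $L^2(D)$ isometrically with the odd functions on $\mathbb T$.

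For any $f\in L^2(\mathbb T)$, let $S_kf$ be the periodic solution of mean zero with right-hand side $f-\int f$. On odd functions this agrees with the previous definition. Let $G=(-\Delta)^{-1}$ be the same operator for $k\equiv1$. Then $\Gamma=-\nabla G\,\nabla\cdot$ is the orthogonal projection onto gradient fields, and the state equation reads
$$\Gamma(k\nabla S_kf)=\nabla Gf.\tag{3.1}$$
It follows that
$$\|\nabla S_kf\|\le M\|\nabla Gf\|,\qquad (S_kf,f)\ge M^{-1}\|\nabla Gf\|^2.\tag{3.2}$$
For $k\in\mathcal K_1$, standard elliptic regularity gives $\|S_kf\|_{H^2}\lesssim\|f\|$.

### 3.2. Reduced gradient in terms of a potential

Write $u=-\Delta w$ with $w\in H^2(\mathbb T)$ odd. Define $B_k$ on $L^2(\mathbb T)$ through its adjoint,
$$B_k^*f=k^{-1}\big(f+\nabla k\cdot\nabla S_kf\big).\tag{3.3}$$
Both operators commute with the coordinate reflections. On odd functions $B_k^*=-\Delta S_k$, so the state is $y=B_kw$. Put $\bar B=\mathbb E[B_k]$.

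**Lemma 3.1 (Conditioning).** *We have $\|B_k\|\lesssim1$, and $\|\bar Bw\|\gtrsim\|w\|$ for odd $w$.*

*Proof.* The first bound follows from (3.2) and (3.3). For odd $f$ we have $(\bar B^*f,Gf)=\mathbb E(S_kf,f)$. Hence $\|\nabla Gf\|\lesssim\|\bar B^*f\|$ by (3.2) and the Poincaré inequality.

Moreover, $\bar B^*f=\mathbb E[k^{-1}]f+Cf$ with $\|Cf\|\lesssim\|\nabla Gf\|$. This yields $\|f\|\lesssim\|\bar B^*f\|$. Since $C$ is compact, the Fredholm alternative shows that $\bar B^*$ is invertible on odd functions. Its adjoint has an inverse of the same norm. ∎

Define
$$r(w;v)=\gamma'\,\mathbb E(B_kw,B_kv)+(1-\gamma')(\bar Bw,\bar Bv)-(y_D,\bar Bv).$$
For odd $v\in H^2$, equation (2.1) becomes
$$\tfrac12(\nabla J(u),-\Delta v)=r(w;v)+\alpha(\Delta w,\Delta v).\tag{3.4}$$
By Lemma 3.1, $|r(w;v)|\lesssim(1+\|w\|)\|v\|$ and
$$r(w;w)-r(0;w)=\|\bar Bw\|^2+\gamma'\,\mathbb E\|(B_k-\bar B)w\|^2\eqsim\|w\|^2.\tag{3.5}$$

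### 3.3. Discretization

Set
$$\alpha_\tau=\max\{\alpha,\tau^2\},\qquad K=\alpha_\tau^{-1/4},\qquad \langle w,v\rangle=(w,v)+\alpha_\tau(\Delta w,\Delta v),$$
and let $\|\cdot\|_*$ be the norm of this inner product. Then $1\le K\le\tau^{-1/2}$, $\|\nabla w\|\le K\|w\|_*$ and $\|\Delta w\|\le K^2\|w\|_*$.

Let $\mathcal W$ be the space of odd periodic tensor product cubic splines of class $C^2$, on a uniform dyadic grid of width $h\eqsim\sqrt\tau$. The Gram matrix of $\langle\cdot,\cdot\rangle$ in the periodic B-spline basis is block circulant. Riesz representatives in $\mathcal W$ can therefore be computed by the FFT in $O(h^{-d}\log h^{-1})$ operations.

Let $\Pi$ be the orthogonal projection of the odd $H^2$ functions onto $\mathcal W$ with respect to $(\Delta\cdot,\Delta\cdot)$. Cubic splines approximate $H^4$ functions in $H^2$ with order $h^2$. Applying this to $G^2(v-\Pi v)$ in the usual duality argument gives
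$$\|v-\Pi v\|\lesssim\tau\|\Delta v\|.\tag{3.6}$$

An *estimator of accuracy* $n$ assigns to each $w\in\mathcal W$ a random linear functional $\hat r(w;\cdot)$ on $\mathcal W$ such that
$$\mathbb E|\hat r(w;v)-r(w;v)|^2\lesssim n^{-1}(1+\|w\|_*^2)\|v\|_*^2\quad\text{for each }v\in\mathcal W,\tag{3.7}$$
$$\mathbb E\sup_{\|v\|_*\le1}|\hat r(w;v)-r(w;v)|^2\lesssim n^{-1}K^d(1+\|w\|_*^2).\tag{3.8}$$
The error may thus resemble white noise. It must be small in each direction, but its mean square norm may be larger by a factor $K^d$.

## 4. Estimators for the gradient

### 4.1. A multilevel estimator

**Lemma 4.1.** *An estimator of accuracy $n$ can be obtained from multilevel queries of total cost $O(nK^d)$.*

*Proof.* Let $S_{k,\ell}$ be the Galerkin solution operator for linear elements on a uniform simplicial mesh with $m_\ell=2^\ell$ cells per direction. It is determined by the $O(m_\ell^d)$ averages of $k$ over the simplices, and $\|S_k-S_{k,\ell}\|\lesssim m_\ell^{-2}$. Thus $B_{k,\ell}=S_{k,\ell}(-\Delta)$ satisfies
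$$\|(B_k-B_{k,\ell})w\|\lesssim(K/m_\ell)^2\|w\|_*.$$
For independent $k,k'$ consider the functional
$$v\mapsto\big(\gamma'B_{k,\ell}w+(1-\gamma')B_{k',\ell}w-y_D,\ B_{k,\ell}v\big).$$
Its limit as $\ell\to\infty$ has mean $r(w;\cdot)$ and dual norm $O(1+\|w\|_*)$. For $m_\ell\ge K$, its distance from this limit in the dual norm is $O((K/m_\ell)^2(1+\|w\|_*))$.

Apply the telescoping MLMC estimator [17] on the levels $K\le m_\ell\le2Kn^{1/4}$, with $n_\ell=\lceil n(K/m_\ell)^{(4+d)/2}\rceil$ samples. Up to the factor $1+\|w\|_*^2$, its mean square error in the dual norm is of order at most
$$n^{-1}+\sum_\ell n_\ell^{-1}(K/m_\ell)^4\lesssim n^{-1}.$$
This implies (3.7) and (3.8). Since $d<4$, the cost is of order $\sum_\ell n_\ell m_\ell^d\lesssim nK^d$. ∎

### 4.2. Sampling the solution operator

A *random shift* is a random operator of the form
$$(Xf)(x)=W(x)f(x+Z),$$
where $Z\in\mathbb T$ is a random point and $W$ is a random bounded matrix function. It *represents* an operator $A$ if $\mathbb E[Xf]=Af$ for all $f\in L^2$. Its *size* is $(\mathbb E\|W\|_\infty^2)^{1/2}$, so that
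$$\mathbb E\|Xf\|^2\le\operatorname{size}(X)^2\|f\|^2.\tag{4.1}$$
Its *work* is the expected cost of drawing $Z$ and evaluating $W$ at one point.

Put $\varrho(z)=|z|^{1/2-d}$ on $\mathbb T$. The following rules are immediate from the definitions.

* **Multipliers.** Multiplication by a bounded function is represented with $Z=0$.
* **Products.** Independent shifts compose to a shift with displacement $Z_1+Z_2$ and weight $W_1(x)W_2(x+Z_1)$. Sizes are submultiplicative and works add.
* **Adjoints.** The adjoint has displacement $-Z$ and weight $W(x-Z)^T$, with the same size.
* **Sums.** Choose one of two terms by a fair coin and double its weight.
* **Kernels.** Suppose $|A(x,x')|\le C\varrho(x-x')$. Draw $Z$ with density $\varrho/\|\varrho\|_{L^1}$ and set $W(x)=\|\varrho\|_{L^1}A(x,x+Z)/\varrho(Z)$. The size is $O(C)$.
* **Neumann series.** Suppose $A$ has a representation of size at most $\frac12$. Choose $i\ge0$ with probability $2^{-i-1}$, compose $i$ independent copies, and multiply by $2^{i+1}$. This represents $(I-A)^{-1}$ with size at most $2$, and uses one copy on average.

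**Lemma 4.2 (Sampling the solution operator).** *Let $k\in\mathcal K_1$. After a preparation of cost $O(1)$, the operator $\nabla S_k$ has a representation of size $O(1)$ and work $O(1)$. Only point values of $k$ are used.*

*Proof.* *An equation of the second kind.* Put $T=k^{-1}(\Gamma k-k\Gamma)$. Since $\Gamma\nabla S_k=\nabla S_k$, equation (3.1) gives
$$(I+T)\nabla S_k=k^{-1}\nabla G.\tag{4.2}$$
With $\Gamma^\perp=I-\Gamma$ we have
$$k(I+T)=\Gamma k\Gamma+2\Gamma k\Gamma^\perp+\Gamma^\perp k\Gamma^\perp.$$
This operator is block triangular, and its diagonal blocks are bounded below by $M^{-1}$. Hence $\|(I+T)^{-1}\|\lesssim1$ on all square integrable vector fields.

Away from the origin, the kernel $\Gamma(z)$ is minus the Hessian of the periodic Green function. It satisfies $|\Gamma(z)|\lesssim|z|^{-d}$ and $|\nabla\Gamma(z)|\lesssim|z|^{-d-1}$. The part of $\Gamma$ concentrated at the origin cancels in the commutator. Thus $T$ has the kernel
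$$T(x,x')=\Gamma(x-x')\Big(\frac{k(x')}{k(x)}-1\Big),\qquad |T(x,x')|\lesssim|x-x'|^{1-d}.$$

*A coarse approximation.* Divide $\mathbb T$ into cubes of side $H$. On a product of two cubes, let $T_0$ be the value of $T$ at their centers if these are at least $4H$ apart, and zero otherwise.

In the first case $|x-x'|\ge3H$ and $|T-T_0|\lesssim H|x-x'|^{-d}$. In the second case $|x-x'|\le5H$ and $|T-T_0|\lesssim|x-x'|^{1-d}$. In both cases,
$$|T(x,x')-T_0(x,x')|\lesssim H^{1/2}\varrho(x-x').\tag{4.3}$$
For small $H$ it follows that $\|(I+T_0)^{-1}\|\lesssim1$. Write $(I+T_0)^{-1}=I+F$. The kernel of $F$ is constant on products of cubes and is found by inverting a matrix of order $O(H^{-d})$.

We claim that $|F(x,x')|\lesssim\varrho(x-x')$, uniformly in $H$. The kernel $T_0$ satisfies this bound, and $\varrho*\varrho\lesssim\varrho$. By Young's inequality there is a fixed $p$ for which the $p$-fold convolution of $\varrho$ lies in $L^2$. Now
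$$F=\sum_{i=1}^{2p-1}(-T_0)^i+T_0^p(I+T_0)^{-1}T_0^p.$$
The kernels in the sum are $O(\varrho)$. The last kernel is bounded, by the Cauchy–Schwarz inequality. Since $\varrho\ge1$, the claim follows.

*The representation.* The rules now represent $I+F$ with size $O(1)$, uniformly in $H$. By (4.3), they represent $E=(I+F)(T_0-T)$ with size $O(H^{1/2})$. Fix $H$, depending only on $d$ and $M$, so that this size is at most $\frac12$. Then (4.2) gives
$$\nabla S_k=(I-E)^{-1}(I+F)\,k^{-1}\nabla G.$$
The kernel of $\nabla G$ is $O(\varrho)$, so each factor has a representation of bounded size and work. ∎

### 4.3. A pointwise estimator

**Lemma 4.3.** *A pointwise method can compute an estimator of accuracy $n$ at expected cost $O(n+h^{-d})$.*

*Proof.* Let $B_k^\delta$ be defined by (3.3), with $\nabla k$ replaced by central difference quotients over a distance $\delta=K^{-1}n^{-1/2}$. These quotients are bounded by $M$. By Lemma 4.2, both $B_k^\delta$ and its adjoint have representations of bounded size and work.

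The $i$th difference quotient equals $\partial_ik^{(i)}$, where $k^{(i)}$ is a moving average of $k$ and $\|k-k^{(i)}\|_\infty\le M\delta$. Integration by parts gives
$$|((B_k-B_k^\delta)v,f)|=\Big|\sum_i\big(k-k^{(i)},\ \partial_i(k^{-1}v\,\partial_iS_kf)\big)\Big|\lesssim\delta\|v\|_{H^1}\|f\|.$$
Therefore
$$\|(B_k-B_k^\delta)v\|\lesssim n^{-1/2}\|v\|_*.\tag{4.4}$$

Given $w$, choose a probability density $p$ on $\mathbb T$ as follows. On each cell of the spline grid, $p$ is proportional to one plus the sum of the squared B-spline coefficients of $w$ that are active there. B-splines form a partition of unity and a stable basis, so
$$\frac{1+w(x)^2}{p(x)}\lesssim1+\|w\|^2.\tag{4.5}$$
After $O(h^{-d})$ operations, the alias method [18] draws from $p$ at constant cost.

One sample is generated as follows. Take independent realizations $k,k'$. Given these, draw independent shifts $X,Y,Y'$ representing $B_k^\delta$, $(B_k^\delta)^*$ and $(B_{k'}^\delta)^*$. Draw $x$ independently with density $p$, and form
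$$v\mapsto\frac{w(x)\big[\gamma'(YXv)(x)+(1-\gamma')(Y'Xv)(x)\big]-y_D(x)(Xv)(x)}{p(x)}.\tag{4.6}$$
This is a combination of three point values of $v$. It has $O(1)$ nonzero entries in the B-spline basis and expected cost $O(1)$. Let $\hat r$ be the average of $n$ independent samples.

The mean of (4.6) is $r(w;v)$ with $B_k^\delta$ in place of $B_k$. By (4.4), the bias has dual norm $O(n^{-1/2}(1+\|w\|_*))$. By (4.1), (4.5) and $|y_D|\le1$,
$$\mathbb V[\hat r(w;v)]\lesssim n^{-1}(1+\|w\|^2)\|v\|^2.$$
This proves (3.7).

For (3.8), sum the variances over a $\langle\cdot,\cdot\rangle$-orthonormal basis $(v_i)$ of $\mathcal W$. If $\lambda_i$ are the Dirichlet eigenvalues of $-\Delta$ on $D$, then
$$\sum_i\|v_i\|^2\le\sum_i(1+\alpha_\tau\lambda_i^2)^{-1}\lesssim K^d.$$
Adding the squared dual norm of the bias completes the proof. ∎

## 5. Numerical optimization

### 5.1. Algorithm

Define the self-adjoint operator $A$ on $(\mathcal W,\langle\cdot,\cdot\rangle)$ by
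$$\langle Aw,v\rangle=r(w;v)-r(0;v)+\alpha_\tau(\Delta w,\Delta v).$$
By (3.5), there are $\eta>0$ and $q\in(0,1)$, depending only on $d$, $M$ and $\gamma'$, such that $\|I-\eta A\|_*\le q$. The constant $C_1$ below is fixed in the proof of Theorem 5.1.

**Algorithm 1 (Gradient based optimization).**

1. Set $w_0=0$ and $N=\lceil\log\tau/\log q\rceil$.
2. For $j=0,\dots,N-1$, use new samples to compute an estimator $\hat r_j(w_j;\cdot)$ of accuracy $n_j=\lceil C_1K^d+\tau^{-2}q^{N-j}\rceil$. Then find $w_{j+1}\in\mathcal W$ from
$$\langle w_{j+1},v\rangle=\langle w_j,v\rangle-\eta\big[\hat r_j(w_j;v)+\alpha_\tau(\Delta w_j,\Delta v)\big],\qquad v\in\mathcal W.$$
3. Return $\hat u=-\Delta w_N$.

### 5.2. Performance

**Theorem 5.1 (Accuracy).** *For every law on $\mathcal K_1$ and any estimators satisfying (3.7) and (3.8), Algorithm 1 with a sufficiently large constant $C_1$ yields*
$$\mathbb E\|\nabla J(\hat u)\|^2\lesssim\tau^2,\qquad\sum_jn_j\lesssim\tau^{-2}.$$

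*Proof.* The second bound follows from $K^dN\lesssim\tau^{-3/2}\log\tau^{-1}$.

*The error of the iteration.* Let $\bar w\in\mathcal W$ solve $r(\bar w;v)+\alpha_\tau(\Delta\bar w,\Delta v)=0$ for all $v\in\mathcal W$. Then $\|\bar w\|_*\lesssim1$. Put $e_j=w_j-\bar w$, and let $z_j$ be the Riesz representative of $\hat r_j(w_j;\cdot)-r(w_j;\cdot)$. We have
$$e_{j+1}=(I-\eta A)e_j-\eta z_j.\tag{5.1}$$
For $E_j=(\mathbb E\|e_j\|_*^2)^{1/2}$, condition (3.8) gives
$$E_{j+1}\le qE_j+C\,C_1^{-1/2}(1+E_j).$$
Choose $C_1$ so that $CC_1^{-1/2}\le(1-q)/2$. Then $\mathbb E\|w_j\|_*^2\lesssim1$ for all $j$. Consequently $\mathbb E\|z_j\|_*^2\lesssim K^d/n_j$, and $\mathbb E\langle z_j,v\rangle^2\lesssim\|v\|_*^2/n_j$ for deterministic $v$.

The operator $I-\eta A$ is deterministic, and
$$q^N+\sum_{j<N}q^{N-1-j}n_j^{-1/2}\lesssim\tau.$$
Unrolling (5.1) and applying Minkowski's inequality therefore gives, for every deterministic $v\in\mathcal W$,
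$$\mathbb E\langle Ae_N,v\rangle^2\lesssim\tau^2\|v\|_*^2,\qquad\mathbb E\|e_N\|_*^2\lesssim K^d\tau^2.\tag{5.2}$$

*The true gradient.* Let $g=\frac12\nabla J(\hat u)+(\alpha_\tau-\alpha)\hat u$. The added term has norm at most $\tau^2K^2\|w_N\|_*\le\tau\|w_N\|_*$, so it suffices to bound $g$.

For odd $f\in L^2$, apply (3.4) with $v=Gf$. The definitions of $\Pi$ and $\bar w$ give
$$(g,f)=\langle Ae_N,\Pi Gf\rangle+r(w_N;Gf-\Pi Gf).\tag{5.3}$$
By (3.6), the last term is $O(\tau(1+\|w_N\|)\|f\|)$. Also, by (3.6) and $\tau\le K^{-2}$,
$$\|\Pi Gf\|_*\lesssim\|Gf\|+K^{-2}\|f\|.$$

It remains to bound the first term of (5.3) as a functional of $f$. Let $f_i$ be the normalized Dirichlet eigenfunctions. The first bound in (5.2) gives
$$\sum_{\lambda_i\le K^2}\mathbb E\langle Ae_N,\Pi Gf_i\rangle^2\lesssim\tau^2\sum_i\lambda_i^{-2}\lesssim\tau^2,$$
since $d<4$. On the span of the remaining eigenfunctions, $\|\Pi Gf\|_*\lesssim K^{-2}\|f\|$. By the second bound in (5.2), this part contributes $O(K^{d-4}\tau^2)=O(\tau^2)$. ∎

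**Theorem 5.2 (Optimization cost).** *Let $d\in\{2,3\}$, $\gamma'\ge0$ and $|y_D|\le1$. For all $0\le\alpha\le1$ and $0<\tau\le\frac12$, the costs on the Lipschitz class satisfy*
$$\mathcal C_1(\tau,\alpha)\lesssim\tau^{-2},\qquad\mathcal C_{\rm ML}(\tau,\alpha)\lesssim\tau^{-2}(\alpha+\tau^2)^{-d/4}.$$

*Proof.* Run Algorithm 1 with a sufficiently small constant multiple of $\tau$. With the estimator of Lemma 4.3, the cost is of order at most
$$\sum_jn_j+Nh^{-d}\log h^{-1}\lesssim\tau^{-2}+\tau^{-d/2}(\log\tau)^2\lesssim\tau^{-2}.$$
With the estimator of Lemma 4.1, it is $O(K^d\tau^{-2})$. ∎

*Remark.* The multilevel upper bound does not depend on computation being free. Each sample in Lemma 4.1 requires three finite element solves on each of at most two levels.

## 6. Lower bounds

Throughout this section $\gamma'>0$ and $y_D\ne0$ are fixed, and $\tau$ is smaller than a constant independent of $\alpha$.

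### 6.1. Reduction to testing

Write $\mathsf H^2(\pi_0,\pi_1)=\int(\sqrt{d\pi_0}-\sqrt{d\pi_1})^2$. This quantity is subadditive over products, and $\mathsf H$ bounds the total variation distance [15, Section 2.4]. Call two laws of $k$ *separated* if no control satisfies $\|\nabla J(u)\|\le3\tau$ under both.

**Lemma 6.1.** *Let $P_0,P_1$ be separated. Suppose that under $P_i$ the answers to all queries are generated from independent hidden variables of law $\pi_i$ and from independent auxiliary randomness. Suppose that neither the generating rule nor the auxiliary law depends on $i$, and that each query uncovers at most one hidden variable. Then, under one of the two laws, a method that solves the problem uncovers $\gtrsim\mathsf H(\pi_0,\pi_1)^{-2}$ hidden variables in expectation.*

*Proof.* Let $n$ be the larger of the two expectations. Abort the method before it uncovers more than $9n$ variables. By Markov's inequality, under either law it returns a control with gradient norm at most $3\tau$ with probability at least $7/9$. The two output laws thus have total variation distance at least $5/9$.

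Newly uncovered variables can be supplied from one independent sequence, in the order in which they are requested. Hence $5/9\le(9n)^{1/2}\mathsf H(\pi_0,\pi_1)$. ∎

**Proposition 6.2.** *For $0<\nu\le1$ and $0\le\alpha\le1$, every method that solves the problem on $\mathcal K_\nu$ queries $\gtrsim\tau^{-2}$ realizations in the worst case. In particular, $\mathcal C_1(\tau,\alpha)\eqsim\tau^{-2}$.*

*Proof.* Fix a small $\rho>0$. Let $k$ be constant in space, with $1/k$ equal to $1-\rho$, $1$, $1+\rho$ with probabilities $p/2$, $1-p$, $p/2$. Choose an eigenfunction $f_i$ with $(y_D,f_i)\ne0$. By (2.1),
$$\tfrac12(\nabla J(u),f_i)=\big(\alpha+\lambda_i^{-2}(1+\gamma'p\rho^2)\big)(u,f_i)-\lambda_i^{-1}(y_D,f_i).$$
A gradient norm at most $3\tau$ forces $|(u,f_i)|\gtrsim1$. The laws with $p=\frac12$ and $p=\frac12+C\tau$ are therefore separated for a large constant $C$. They satisfy $\mathsf H^2\lesssim\tau^2$, and Lemma 6.1 applies. ∎

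### 6.2. Oscillating coefficients

Divide $D$ into $m^d$ cubes $Q$ of side $1/m$. Fix a smooth nonzero function $b_0$ with $|b_0|\le1$, compactly supported in $(0,1)^d$ and rotationally symmetric about the center. Let $b_Q$ be its copy on $Q$, with the same height, extended evenly to $\mathbb T$. For numbers $\sigma_Q\in[-1,1]$ put
$$b=\sum_Q\sigma_Qb_Q,\qquad\zeta=\sum_Q\xi_Qb_Q,\qquad k_s=1+\varepsilon\zeta+\frac sm\,b.$$
Here $|s|\le t$, $0\le\varepsilon\le\varepsilon_0m^{-\nu}$, and the $\xi_Q$ are independent with density $\cos^2(\pi\xi/2)$ on $[-1,1]$.

Fix $c\in(1/M,1)$. For small $\varepsilon_0$ and $t$, both $k_s$ and $k_t/c$ belong to $\mathcal K_\nu$. Given a random variable $s\in[-t,t]$ independent of $\zeta$, let $P[s]$ be the law of
$$k=\begin{cases}k_s&\text{with probability }1/2,\\ k_t/c&\text{with probability }1/2.\end{cases}$$
The second branch will force the control to oscillate in step with $b$. The first branch carries the information that a method must find.

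We use the scaled Sobolev norms $\|f\|_j=\|(1-m^{-2}\Delta)^{j/2}f\|$ and the abbreviations $S_s=S_{k_s}$ and $\delta=m^{-\nu/2}$. The resonance is described by the mutually adjoint operators
$$Rf=m^{-1}\nabla\cdot(b\nabla Gf),\qquad R^*f=m^{-1}G\,\nabla\cdot(b\nabla f).$$
All controls, states and test functions below are odd. The next lemma is proved in Appendix A.

**Lemma 6.3 (Perturbation).** *For large $m$, the operator $L=(\mathbb E[S_0])^{-1}$ is positive and self-adjoint, with domain the odd $H^2$ functions, and $\|(1+m^{-2}L)w\|\eqsim\|w\|_2$. The operators $R$ and $R^*$ are uniformly bounded in $\|\cdot\|_j$ for $j\in\{-2,0,2\}$. For $j=\pm2$,*
$$\|(\partial_sS_sL-R^*)w\|_j\lesssim\delta\|w\|_j,\tag{6.1}$$
$$\mathbb E\|(S_sL-I-sR^*)w\|_j^2\lesssim\delta^2\|w\|_j^2.\tag{6.2}$$
*For a fixed smooth $\varphi$ and $\psi=-\Delta\varphi$,*
$$\|S_s\psi-\varphi\|_2+\|\partial_sS_s\psi\|_2\le C_\varphi\delta.\tag{6.3}$$
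*The bounds (6.1) and (6.3) hold for every value of $\zeta$.*

**Lemma 6.4 (Separation).** *There are $\theta,t,\chi\in(0,1)$ and constants $m_0,C_2$ with the following property. Suppose that $m\ge m_0$, that $m^2\max\{\sqrt\alpha,\tau\}\le\chi$, and that $|\sigma_Q|=1$ for all but $\theta m^d$ cubes. Let $s_0\le s_1$ be random variables in $[-t,t]$, jointly independent of $\zeta$, with $\mathbb E[s_0]=0$ and $\mathbb E[s_1]\ge C_2\tau$. Then $P[s_0]$ and $P[s_1]$ are separated.*

*Proof.* Below, $o(1)$ refers to $m\to\infty$ and is uniform in $\sigma$ and $\varepsilon$.

*Step 1: a test function.* We have $Ry_D=m^{-1}\nabla b\cdot\nabla Gy_D+o(1)$ in $L^2$. By symmetry, $\int\nabla b_0\nabla b_0^T=c_bI$ with $c_b>0$. Approximating $\nabla Gy_D$ by its cell averages shows that
$$\|Ry_D\|^2=c_b\sum_Q\sigma_Q^2\int_Q|\nabla Gy_D|^2\,dx+o(1),$$
with the Euclidean norm under the integral. By absolute continuity of the integral, we can choose $\theta$ so that this is at least a constant $2c_0>0$ for large $m$. Since $R$ is uniformly bounded, a fixed smooth $\varphi$ close to $y_D$ in $L^2$ then satisfies
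$$(Ry_D,R\varphi)\ge c_0.\tag{6.4}$$
For smooth $f$ we have $\|R^*f\|\lesssim m^{-1}\|\nabla f\|$. By density,
$$\|R^*y_D\|=o(1).\tag{6.5}$$

*Step 2: the shape of an acceptable control.* Suppose $\|\nabla J(u)\|\le3\tau$ under $P[s_0]$. Write $g_0=\frac12\nabla J(u)$, $u=Lw$ and $\mathbf B=S_kL$. Applying $L$ to (2.1) gives the following identity in $H^{-2}$:
$$(\mathcal H+\alpha L^2)w=\mathbb E[\mathbf B]^*y_D+Lg_0,\qquad\mathcal H=\gamma'\,\mathbb E[\mathbf B^*\mathbf B]+(1-\gamma')\mathbb E[\mathbf B]^*\mathbb E[\mathbf B].$$
On the two branches, $\mathbf B$ equals $S_{s_0}L$ and $cS_tL$. Use (6.2) for both values of $j$, together with the Cauchy–Schwarz inequality. In the operator norm belonging to $\|\cdot\|_{-2}$,
$$\mathbb E[\mathbf B]^*=\bar cI+\tfrac12ctR+O(\delta),\qquad\mathcal H=\mu I+t\mu_1(R+R^*)+O(t^2+\delta),$$
where
$$\bar c=\frac{1+c}2,\qquad\mu=\gamma'\frac{1+c^2}2+(1-\gamma')\bar c^2\ \ge\bar c^2,\qquad\mu_1=\frac{\gamma'c^2+(1-\gamma')\bar cc}2.$$

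Let $U=\mu(\mu+\alpha L^2)^{-1}$. By Lemma 6.3 and duality, $\|f\|_{-2}\eqsim\|(1+m^{-2}L)^{-1}f\|$. The spectral theorem therefore gives
$$\|Uf\|_{-2}\lesssim\|f\|_{-2},\qquad\|(I-U)f\|_{-2}\lesssim\chi\|f\|,\qquad\|Lg_0\|_{-2}\lesssim\chi.$$
For the second bound we used $\alpha\lambda^2/(\mu+\alpha\lambda^2)\lesssim\sqrt\alpha\,\lambda$ for $\lambda>0$.

The equation for $w$ can be written as
$$\mu w=U\big[\mathbb E[\mathbf B]^*y_D-(\mathcal H-\mu I)w+Lg_0\big].$$
For small $t$ and $\delta$, absorbing the middle term gives $\|w\|_{-2}\lesssim1$. It follows that $\mu w=\bar cy_D+O(t+\delta+\chi)$ in this norm. Insert this once more on the right and use (6.5). The result is
$$\Big\|w-\frac{\bar c}\mu y_D-\kappa tRy_D\Big\|_{-2}\le C(t^2+\chi)+o(1),$$
where
$$\kappa=\frac{c\mu/2-\mu_1\bar c}{\mu^2}=\frac{\gamma'c(1-c)}{4\mu^2}>0.$$
Pair this with $R\varphi$, which satisfies $\|R\varphi\|_2\lesssim1$. By (6.4) and (6.5),
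$$(w,R\varphi)\ge\kappa c_0t-C(t^2+\chi)-o(1).$$
Fix first $t$, then $\chi$, then $m_0$, so that the right side is at least $\kappa c_0t/2$.

*Step 3: changing the law.* Keep $u$ fixed. For $0\le\lambda\le1$, let $g_\lambda$ be half the gradient under $P[s_0+\lambda(s_1-s_0)]$. With $\psi=-\Delta\varphi$,
$$(g_\lambda,\psi)=\alpha(u,\psi)+\mathbb E\big(\gamma'\mathbf Bw+(1-\gamma')\mathbb E[\mathbf B]w-y_D,\ S_k\psi\big).$$
Only the first branch depends on $\lambda$, and differentiation produces the factor $s_1-s_0\ge0$.

Conditionally on $(s_0,s_1)$, the first argument of the inner product is bounded in mean square in $\|\cdot\|_{-2}$, by (6.2). By (6.3), differentiating the second argument thus contributes $O(\delta)\,\mathbb E[s_1-s_0]$. For the derivative of the first argument, use (6.1) and (6.3). Altogether,
$$\frac{d}{d\lambda}(g_\lambda,\psi)=\tfrac12\mathbb E[s_1-s_0]\Big[\big(\bar c+\gamma'(1-\bar c)\big)(w,R\varphi)+O(\delta)\Big].$$
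After increasing $m_0$, Step 2 gives $(g_1-g_0,\psi)\gtrsim C_2\tau$. For large $C_2$ this exceeds $3\tau\|\psi\|$. The gradient under $P[s_1]$ then has norm greater than $3\tau$. ∎

In the next two proofs, $m$ is the largest integer with $m^2\max\{\sqrt\alpha,\tau\}\le\chi$. If $m<m_0$, then $\alpha+\tau^2\gtrsim1$, and Proposition 6.2 already gives the asserted lower bounds. We may thus assume $m\ge m_0$, so that $m\eqsim(\alpha+\tau^2)^{-1/4}$.

### 6.3. Multilevel methods

**Theorem 6.5 (Exact cost of multilevel optimization).** *Let $d\in\{2,3\}$, $\gamma'>0$, $|y_D|\le1$ and $y_D\neq0$. For all sufficiently small $\tau$ and all $0\le\alpha\le1$, the cost on the Lipschitz class satisfies*
$$\mathcal C_{\rm ML}(\tau,\alpha)\eqsim\tau^{-2}(\alpha+\tau^2)^{-d/4}.$$

*Proof.* The upper bound is part of Theorem 5.2. For the lower bound take $\nu=1$ and $\varepsilon=0$, and fix a multilevel method. Call level $\ell$ *coarse* if $N_\ell\le\theta m^d/2$. The dimensions of the coarse levels add up to some $n\le\theta m^d$.

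Consider the map
$$\Phi:[-1,1]^{m^d}\to\mathbb R^n,\qquad\Phi(\sigma)=\big(\Lambda_\ell(k_t)-\Lambda_\ell(k_{-t})\big)_{\ell\text{ coarse}}.$$
It is continuous. It is also odd, since $\sigma\mapsto-\sigma$ exchanges $k_t$ and $k_{-t}$.

The $n$-skeleton of the cube $[-1,1]^{m^d}$ is symmetric and $(n-1)$-connected. Hence there is a continuous odd map from the sphere $S^n$ into this skeleton [19, Section 5.3]. By the Borsuk–Ulam theorem, its composition with $\Phi$ has a zero. We obtain a vector $\sigma$ with $\Phi(\sigma)=0$ and $|\sigma_Q|=1$ for all but $n$ cubes. If $n=0$, any vertex will do.

Let $s_0=\pm t$ with equal probabilities. Let $s_1=\pm t$ with probabilities $\frac12\pm C_2\tau/(2t)$, coupled so that $s_1\ge s_0$. By Lemma 6.4, the laws $P[s_0]$ and $P[s_1]$ are separated.

Apply Lemma 6.1 with the signs as hidden variables and the branch labels as auxiliary randomness. The sign laws satisfy $\mathsf H^2\lesssim\tau^2$. Since $\Phi(\sigma)=0$, a coarse query can be answered without uncovering a sign. The method therefore makes $\gtrsim\tau^{-2}$ other queries in expectation, and each costs more than $\theta m^d/2$. ∎

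*Remark.* For $m\ge m_0$, the two laws in this proof are supported on the same three smooth coefficients. There is no conflict with [1, Theorem 7.1], whose constants may depend on $\alpha$.

### 6.4. Hölder coefficients

**Theorem 6.6 (The Lipschitz threshold).** *Let $d\in\{2,3\}$, $\gamma'>0$, $|y_D|\le1$, $y_D\ne0$ and $0<\nu<1$. For all sufficiently small $\tau$ and all $0\le\alpha\le1$,*
$$\mathcal C_\nu(\tau,\alpha)\gtrsim\tau^{-2}(\alpha+\tau^2)^{-(1-\nu)/2}.$$
*Hence, among the exponents $0<\nu\le1$, the bound $\mathcal C_\nu(\tau,\alpha)=O(\tau^{-2})$ holds uniformly in $\alpha$ if and only if $\nu=1$.*

*Proof.* Take $\varepsilon=\varepsilon_0m^{-\nu}$, all $\sigma_Q=1$, $s_0=0$ and $s_1=C_2\tau$. The two laws are separated by Lemma 6.4. They differ only on the first branch, where every $\xi_Q$ is translated by $a=C_2\tau/(\varepsilon m)$.

The square root of the density of $\xi_Q$ belongs to $H^1(\mathbb R)$, so this translation gives $\mathsf H^2\lesssim a^2$. A point value uncovers at most one of these variables. Lemma 6.1 shows that $\gtrsim a^{-2}\eqsim\tau^{-2}m^{2-2\nu}$ values are needed. The last assertion follows together with Theorem 5.2. ∎

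## 7. Conclusions and further work

For uniformly elliptic Lipschitz coefficients on the square and the cube, the robust control problem can be solved at the Monte Carlo cost $O(\tau^{-2})$ for every $\alpha\in[0,1]$. No assumption on the convergence of the optimizer is needed. In the worst case, every fixed hierarchy of discretizations pays the additional factor $(\alpha+\tau^2)^{-d/4}$. That factor is attained by starting the hierarchy at mesh width $(\alpha+\tau^2)^{1/4}$.

The constants of the pointwise method may be large, and we have not tested it numerically. Its construction uses a scalar coefficient and the reflection symmetry of the cube. General domains, controls acting on a subdomain and the semilinear equation of [1] are not covered.

## Appendix A. Proof of Lemma 6.3

Fourier series show that, for $f$ of mean zero,
$$\|\nabla f\|_{j-1}\le m\|f\|_j,\qquad\|f\|_j\lesssim\|\nabla f\|_{j-1}.\tag{A.1}$$
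If $f$ contains only frequencies above $m$, the second bound gains a factor $m^{-1}$.

*Bounds for every realization.* For $|j|\le3$, multiplication by $b$ has norm $O(1)$ in $\|\cdot\|_j$, and multiplication by $k_s-1$ has norm $O(m^{-\nu})$. This follows from the Leibniz rule and duality. By (3.1),
$$\nabla S_s=\big(I+\Gamma(k_s-1)\big)^{-1}\nabla G.\tag{A.2}$$
For large $m$, the Neumann series gives
$$\|\nabla(S_s-G)f\|_j\lesssim m^{-\nu}\|\nabla Gf\|_j.\tag{A.3}$$

Thus $-\Delta\,\mathbb E[S_0]=I+O(m^{-\nu})$ in the norm $\|\nabla G\cdot\|_j$, and this operator is invertible. Consequently
$$\|\nabla(GLw-w)\|_j+\|\nabla(S_sLw-w)\|_j\lesssim m^{-\nu}\|\nabla w\|_j.\tag{A.4}$$
The case $j=1$ shows that $L$ maps the odd $H^2$ functions onto the odd $L^2$ functions, with $\|(L+\Delta)w\|\lesssim m^{2-\nu}\|w\|_2$. As the inverse of a positive self-adjoint operator, $L$ is positive and self-adjoint. The norm equivalence follows.

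Since $\nabla R^*w=-m^{-1}\Gamma(b\nabla w)$, (A.1) bounds $R^*$, and duality bounds $R$. Differentiating the state equation gives
$$\partial_sS_s=m^{-1}S_s\nabla\cdot(b\nabla S_s).$$
By (A.3) and (A.4), for $j=\pm2$,
$$\|\nabla(\partial_sS_sL-R^*)w\|_{j-1}\lesssim m^{-1-\nu}\|\nabla w\|_{j-1}.$$
Now (A.1) gives (6.1). The same formula for $\partial_sS_s$, together with (A.1) and (A.3), gives (6.3).

*The mean square bound.* By (6.1), it suffices to prove (6.2) for $s=0$. Let $v=S_0Lw-w$, so that $\mathbb E[v]=0$. Let $P$ project onto frequencies at most $m$. By (A.4) and the improved form of (A.1),
$$\|(I-P)v\|_j\lesssim m^{-\nu}\|w\|_j.$$

For the low frequencies we use independence. The density of $\xi_Q$ is log-concave on a bounded interval, so it satisfies a Poincaré inequality. Tensorization gives
$$\mathbb E\|Pv\|^2\lesssim\sum_Q\mathbb E\|P\partial_{\xi_Q}v\|^2,\qquad\partial_{\xi_Q}v=\varepsilon S_0\nabla\cdot(b_Q\nabla S_0Lw).\tag{A.5}$$

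Define $p\in(2,\infty)$ by $d(\frac12-\frac1p)=1-\frac\nu2$. Then $H^1(\mathbb T)\subset L^p(\mathbb T)$. The operator $\Gamma$ is bounded on $L^p$ by the Calderón–Zygmund theorem. Hence, for large $m$, the Neumann series in (A.2) also converges in the norm
$$\|F\|_{3,p}=\sum_{i\le3}m^{-i}\|\nabla^iF\|_{L^p}.$$
For $f=Pf$, Hölder's inequality on the support of $b_Q$ gives
$$\|b_Q\nabla S_0f\|_3\lesssim m^{\nu/2-1}\|\nabla S_0f\|_{3,p}\lesssim m^{\nu/2-1}\|\nabla Gf\|_{3,p}\lesssim m^{\nu/2-1}\|f\|.$$

Take any functions $f_Q=Pf_Q$ with $\sum_Q\|f_Q\|^2=1$. The fields $b_Q\nabla S_0f_Q$ have disjoint supports, so they are orthogonal for the norm $\|\cdot\|_3$. By (A.1) and (A.4),
$$\Big|\sum_Q(\partial_{\xi_Q}v,f_Q)\Big|\le\varepsilon\|\nabla S_0Lw\|_{-3}\Big\|\sum_Qb_Q\nabla S_0f_Q\Big\|_3\lesssim\varepsilon m^{\nu/2}\|w\|_{-2}\lesssim\delta\|w\|_{-2}.$$
Taking the supremum over $(f_Q)$ bounds the sum in (A.5) by a multiple of $\delta^2\|w\|_{-2}^2$. Since $\|Pv\|_j\eqsim\|Pv\|$ and $\|w\|_{-2}\le\|w\|_j$, this proves (6.2). ∎

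## References

[1] A. Van Barel and S. Vandewalle, *Robust optimization of PDEs with random coefficients using a multilevel Monte Carlo method*, SIAM/ASA J. Uncertain. Quantif., 7 (2019); arXiv:1711.02574.

[2] M. Martin, F. Nobile, and P. Tsilifis, *A multilevel stochastic gradient method for PDE-constrained optimal control problems with uncertain parameters*, arXiv:1912.11900.

[3] A. Van Barel and S. Vandewalle, *MG/OPT and MLMC for robust optimization of PDEs*, arXiv:2006.01231.

[4] P. A. Guth and A. Van Barel, *Multilevel quasi-Monte Carlo for optimization under uncertainty*, arXiv:2109.14367.

[5] F. Nobile and T. Vanzan, *Multilevel quadrature formulae for the optimal control of random PDEs*, arXiv:2407.06678.

[6] N. Baumgarten, P. A. Guth, D. Schneiderhan, and T. Vanzan, *Multilevel stochastic gradient descent for risk-averse PDE-constrained optimization*, arXiv:2606.09291.

[7] F. Nobile and T. Vanzan, *Preconditioners for robust optimal control problems under uncertainty*, arXiv:2110.07362.

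[8] J. Milz and M. Ulbrich, *Sample size estimates for risk-neutral semilinear PDE-constrained optimization*, arXiv:2207.14755.

[9] J. Milz and D. Walter, *Empirical risk minimization for risk-neutral composite optimal control with applications to bang-bang control*, arXiv:2408.10384.

[10] S. Heinrich and P. Mathé, *The Monte Carlo complexity of Fredholm integral equations*, Math. Comp., 60 (1993), pp. 257–278.

[11] S. Heinrich, *The randomized information complexity of elliptic PDE*, J. Complexity, 22 (2006), pp. 220–249.

[12] R. Kruse, N. Polydorides, and Y. Wu, *Application of randomized quadrature formulas to the finite element method for elliptic equations*, arXiv:1908.08901.

[13] A. Frieze, R. Kannan, and S. Vempala, *Fast Monte-Carlo algorithms for finding low-rank approximations*, J. ACM, 51 (2004), pp. 1025–1041.

[14] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Math. 1349, Springer, 1988.

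[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[16] R. A. DeVore, R. Howard, and C. Micchelli, *Optimal nonlinear approximation*, Manuscripta Math., 63 (1989), pp. 469–478.

[17] K. A. Cliffe, M. B. Giles, R. Scheichl, and A. L. Teckentrup, *Multilevel Monte Carlo methods and applications to elliptic PDEs with random coefficients*, Comput. Vis. Sci., 14 (2011), pp. 3–15.

[18] M. D. Vose, *A linear algorithm for generating random numbers with a given distribution*, IEEE Trans. Software Eng., 17 (1991), pp. 972–975.

[19] J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, 2003.
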